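\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\fat}{\operatorname{fat}}

\title{Sharp Statistical Guarantees for Optimal Transport DRO\\ without Restrictions on the Model Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well distributionally robust optimization (DRO) with optimal transport (OT) or OT-regularized $f$-divergence neighborhoods generalizes when nothing is assumed about the model class. For every coercive convex cost $h(x-\tilde x)$ in dimension $d\geq5$, we bound the error of the empirical robust risk uniformly over all bounded losses and prove a corresponding minimax lower bound. The rate is set by the smallest volume of a region on which $h$ is nearly affine. The best possible rate, $n^{-2/d}$, holds on all bounded domains exactly when the Monge--Amp\`ere measure of $h$ has locally bounded density. For the soft-constraint cost $(\|x-\tilde x\|_2-\delta)_+^q$, the sharp rate is $n^{-\min\{2q/(d+1),\,2/d\}}$, whereas H\"older smoothness gives only $n^{-\min\{q,2\}/d}$. We deduce that $\ell_2$ adversarial training of Lipschitz classifiers has minimax excess risk of order $n^{-2/(d+1)}$, against $n^{-1/d}$ with an $\ell_\infty$ attacker or with no attacker. We also find the rate of the empirical OT cost for every power $q\geq 1$ of every $\ell_p$ norm.
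\end{abstract}

\section{Introduction}

In distributionally robust optimization (DRO), a model with loss $\LL_\theta$ is scored by its largest expected loss over a neighborhood $\mathcal U(P)$ of the data distribution:
\begin{align}\label{eq:DRO}
\inf_{\theta\in\Theta}R_P(\LL_\theta)\,,\qquad R_P(\LL)\coloneqq\sup_{Q\in\mathcal U(P)}E_Q[\LL]\,.
\end{align}
Adversarial training \cite{madry}, in which each input may be moved by at most $\delta$, corresponds to an optimal transport (OT) neighborhood. Bui et al.\ \cite{bui} softened the constraint, so that longer moves are allowed at a price. A typical soft-constraint cost charges
\begin{align}\label{eq:soft}
h(v)=\psi\big((\|v\|-\delta)_+\big)
\end{align}
for a displacement $v$. Birrell and Ebrahimi \cite{BE} also let the attacker reweight the samples, by means of OT-regularized $f$-divergences.

Birrell and Shen \cite{BS} proved concentration inequalities for both methods. They pass to the dual problem, where each loss is replaced by its $c$-transform, and show that the transformed class has covering numbers not much larger than those of $\{\LL_\theta\}$. This limits the complexity that the attacker adds.

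We ask how much complexity the attacker \emph{removes}. If $P_n$ is the empirical distribution, how fast does
\begin{align}\label{eq:question}
\sup_{0\leq\LL\leq\beta}|R_P(\LL)-R_{P_n}(\LL)|
\end{align}
tend to zero, where the supremum is over all measurable losses, and which feature of the cost decides the rate? A bound on \eqref{eq:question} applies to a network of any size.

The costs \eqref{eq:soft} show that the answer is not smoothness. The function $(\|v\|_2-\delta)_+$ is no smoother than $\|v\|_2$, and it has a kink on a whole sphere instead of at one point. Yet it improves the rate in \eqref{eq:question} from $n^{-1/d}$ to $n^{-2/(d+1)}$. This paper makes three contributions.
\begin{enumerate}
\item For convex costs, we show that the fat-shattering dimension of the class of all $c$-transforms is the reciprocal of a volume; see Theorem \ref{thm:fat}. This gives upper and lower bounds, free of logarithms, for DRO with OT and OT-regularized $f$-divergences; see Theorems \ref{thm:conc} and \ref{thm:lower}.
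\item We characterize the costs that attain the rate $n^{-2/d}$, and compute the exponent for soft-constraint costs in every $\ell_p$ norm; see Theorems \ref{thm:MA} and \ref{thm:exp}. These results also apply to the empirical OT cost; see Corollary \ref{cor:OT}.
\item We determine the minimax rate, jointly in $n$ and $\delta$, for hard-constraint adversarial training of Lipschitz classifiers; see Theorem \ref{thm:PGD}.
\end{enumerate}

\subsection{Comparison with Related Works}

The guarantees for OT-DRO in \cite{LR,AIM,LM,BS} all depend on the size of the loss class. They give the rate $n^{-1/2}$ for small classes, where they remain preferable to ours, and they are vacuous for the class in \eqref{eq:question}. That adversarial training acts as a regularizer is known at the population level, where it penalizes a nonlocal perimeter \cite{BGM}.

The closest results concern the empirical OT cost, whose dual problem also ranges over all $c$-transforms. The rate is $n^{-1/d}$ for the Euclidean distance \cite{dudley}. It is $n^{-2/d}$ for the squared distance \cite{chizat}, by the entropy bound for convex functions \cite{bronshtein}. Manole and Niles-Weed \cite{MNW} obtained $n^{-\alpha/d}$ for costs of H\"older class $\alpha\leq2$, and showed that this is sharp for certain costs. Later work treats low intrinsic dimension \cite{HSM}, unbounded supports \cite{SH}, and nearly equal marginals \cite{KW}. To our knowledge, the exponents available for general full-dimensional problems all come from H\"older regularity or semiconcavity. We show that they are not sharp for many of the costs \eqref{eq:soft}, nor for $\|v\|_p^q$ when $p<\min\{q,2\}$.

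Several of our tools are borrowed. The sets \eqref{eq:S} are Macbeath regions \cite{macbeath} for the graph of $h$, and Lemma \ref{lem:tilt} is a version of the classical comparison between such regions and caps \cite{ELR}. Lemma \ref{lem:upper} is a quantitative form of the principle that optimal trajectories do not meet at intermediate times; see \cite{mccann} and \cite[Chapter 8]{villani}. The passage from shattering to rates is due to Rudelson and Vershynin \cite{RV}. Our lower bounds combine translated point sets, as in \cite{MNW}, with Assouad's method. To bound the adversarial weights we use an idea from \cite[Lemma 4.5]{BS}.

\section{Background and Main Results}

\subsection{Background}

Samples $z=(x,y)$ lie in $\Z=\X\times\Y$. We write $C$ for the OT cost associated with a cost function $c$. We set $D_f(\eta\|P)=E_P[f(d\eta/dP)]$ if $\eta\ll P$, and $D_f(\eta\|P)=\infty$ otherwise. The neighborhoods in \eqref{eq:DRO} will be
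\begin{align}
\mathcal U(P)=\{Q:D_f^c(Q\|P)\leq r\}\,,\qquad D_f^c(Q\|P)\coloneqq\inf_{\eta}\{D_f(\eta\|P)+C(\eta,Q)\}\,.
\end{align}
The following conditions are in force throughout.

\begin{assumption}\label{as:main}
\leavevmode
\begin{enumerate}
\item $\X\subset\R^d$ is compact and convex with nonempty interior, $d\geq5$, and $\Y$ has $K<\infty$ elements.
\item $c((x,y),(\tilde x,\tilde y))=h(x-\tilde x)+\infty1_{y\neq\tilde y}$, where $h:\R^d\to[0,\infty)$ is convex, $h(0)=0$, and $h(v)\to\infty$ as $\|v\|\to\infty$.
\item $0<r<M\coloneqq\max_{\X-\X}h$.
\item Either (a) $f(t)=\infty1_{t\neq1}$, or (b) $f:[0,\infty)\to[0,\infty)$ is continuous and convex, vanishes exactly at $1$, and satisfies $f(t)/t\to\infty$ as $t\to\infty$.
\end{enumerate}
\end{assumption}
\begin{remark}
Case (a) is OT-DRO, since then $D_f^c(Q\|P)=C(P,Q)$. Case (b) includes the KL divergence and the $\alpha$-divergences with $\alpha>1$, after adding a multiple of $t-1$ to $f$. If $r\geq M$, the attacker can move every input anywhere in $\X$.
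\end{remark}

In both cases $f^*(u)\coloneqq\sup_{t\geq0}\{ut-f(t)\}$ is finite, convex and non-decreasing, with $f^*(0)=0$ and $f^*(u)\geq u$. In case (a), $f^*(u)=u$. The following duality is from \cite{BM} in case (a) and from \cite{BE} in case (b); both are restated in \cite[Section 2.1]{BS}.

\begin{proposition}\label{prop:dual}
For every probability measure $P$ on $\Z$ and every bounded measurable $\LL$,
\begin{align}\label{eq:dual}
R_P(\LL)=\inf_{\lambda>0,\,\rho\in\R}\big\{\lambda r+\rho+\lambda E_P[f^*((\LL^c_\lambda-\rho)/\lambda)]\big\}\,,\qquad
\LL^c_\lambda(z)\coloneqq\sup_{\tilde z}\{\LL(\tilde z)-\lambda c(z,\tilde z)\}\,.
\end{align}
\end{proposition}

Points $x_1,\dots,x_N$ are \emph{$\epsilon$-shattered} by a class $\mathcal F$ if there are levels $t_1,\dots,t_N$ with the following property: for every $I\subset\{1,\dots,N\}$, some $\phi\in\mathcal F$ satisfies $\phi(x_i)\geq t_i+\epsilon$ for $i\in I$ and $\phi(x_i)\leq t_i$ for $i\notin I$. The largest such $N$ is $\fat(\mathcal F,\epsilon)$. With independent uniform signs $\varsigma_i$, put
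\[
\mathfrak R_n(\mathcal F)\coloneqq\max_{k\leq n}\ \sup_{x_1,\dots,x_k}\frac1nE\sup_{\phi\in\mathcal F}\sum_{i=1}^k\varsigma_i\phi(x_i)\,.
\]
The next statement is Dudley's entropy bound combined with \cite[Theorem 1.2]{RV}, applied to the restriction of $\mathcal F$ to the points $x_i$.

\begin{proposition}\label{prop:RV}
There is an absolute constant $A_0$ such that every uniformly bounded class satisfies
\[
\mathfrak R_n(\mathcal F)\leq A_0n^{-1/2}\int_0^\infty\sqrt{\min\{n,\fat(\mathcal F,t)\}}\,dt\,.
\]
In particular, if $\gamma>2$ and $\fat(\mathcal F,t)\lesssim n(a/t)^\gamma$ for all $t\geq a$, then $\mathfrak R_n(\mathcal F)\lesssim a$.
\end{proposition}

Here and below, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $n$ or on the scales $\epsilon,t$. Lebesgue measure is denoted by $|\cdot|$.

\subsection{Summary of the Main Results}

Our results are expressed through the region around $v$ on which $h$ is affine up to an error $\epsilon$:
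\begin{align}\label{eq:S}
S(v,\epsilon)\coloneqq\{w\in\R^d:\Delta_wh(v)\leq\epsilon\}\,,\qquad\Delta_wh(v)\coloneqq h(v+w)+h(v-w)-2h(v)\,.
\end{align}
For a nonempty bounded set $V$ of displacements, define
\begin{align}
m_V(\epsilon)\coloneqq\inf_{v\in V}|S(v,\epsilon)|\,,\qquad\epsilon_n(V)\coloneqq\inf\{\epsilon>0:m_V(\epsilon)\geq1/n\}\,.
\end{align}
The function $w\mapsto\Delta_wh(v)$ is even, convex and coercive, and it vanishes at $0$. Hence $S(v,\epsilon)$ is a symmetric convex body, bounded uniformly in $v\in V$, and $S(v,t\epsilon)\subset tS(v,\epsilon)$ for $t\geq1$. It follows that $m_V$ is continuous, and that $m_V(\epsilon_n(V))=1/n$ whenever $\epsilon_n(V)>0$. Since $h$ is locally Lipschitz, $\epsilon_n(V)\lesssim n^{-1/d}$.

Fix any nonempty compact subset $V_0$ of the interior of $\X-\X$, and define the bounded set
\begin{align}
V_1\coloneqq\bigcup_{v\in\X-\X}\big(v+(d+2)\sqrt d\,S(v,M)\big)\,.
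\end{align}
Theorems \ref{thm:conc} and \ref{thm:lower} imply that, for $K\geq2$ and large $n$,
\begin{align}\label{eq:summary}
\epsilon_n(V_0)\lesssim\sup_PE\sup_{0\leq\LL\leq\beta}|R_P(\LL)-R_{P_n}(\LL)|\lesssim\epsilon_n(V_1)\,.
\end{align}
In case (b), $P$ ranges over distributions whose label probabilities exceed a sufficiently small constant. Any bounded set lies in the $V_0$ of a large enough domain. Therefore \emph{the error is $O(a_n)$ on every domain if and only if $\epsilon_n(V)=O(a_n)$ for every bounded $V$}.

For the standard costs \eqref{eq:soft}, the two sides of \eqref{eq:summary} already agree on a fixed domain, such as $[0,1]^d$ when $\delta<1$. The following table lists some cases of Theorem \ref{thm:exp}, for $h(v)=(\|v\|_p-\delta)_+^q$ with $\delta>0$.

\begin{center}
\begin{tabular}{llll}
\toprule
Norm & Power & Bound from H\"older regularity & Sharp rate\\
\midrule
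$\ell_2$ & $1\leq q\leq1+1/d$ & $n^{-q/d}$ & $n^{-2q/(d+1)}$\\
$\ell_2$ & $1+1/d\leq q\leq2$ & $n^{-q/d}$ & $n^{-2/d}$\\
$\ell_1,\ell_\infty$ & $q=1$ & $n^{-1/d}$ & $n^{-1/d}$\\
$\ell_1,\ell_\infty$ & $q=2$ & $n^{-1/d}$ & $n^{-2/(2d-1)}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Complexity of the Class of $c$-Transforms}

For bounded $g:\X\to\R$, let $g^h(x)\coloneqq\sup_{\tilde x\in\X}\{g(\tilde x)-h(x-\tilde x)\}$, $x\in\X$. Define
\[
\HH\coloneqq\{g^h:g\text{ bounded}\}\,,\qquad\HH_0\coloneqq\{g^h:g\text{ bounded},\ \sup g=0\}\,.
\]
Every element of $\HH$ is a constant plus an element of $\HH_0$. The class $\HH_0$ contains $0$, and its elements are uniformly Lipschitz with values in $[-M,0]$. In particular, $\fat(\HH_0,t)=0$ for $t>M$.

The main step is a packing argument. Each shattered point has an adversarial sample, and we show that regions placed \emph{halfway} between the points and their adversarial samples are disjoint.

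\begin{lemma}\label{lem:upper}
Let $\epsilon>0$, and let $B$ be a convex body that contains $S(v,\epsilon)$ for all $v\in\X-\X$. Then
\[
\fat(\HH,\epsilon)\leq\frac{|2\X+B|}{m_{\X-\X}(\epsilon)}\,.
\]
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_N$ be $\epsilon$-shattered with levels $t_i$. For each $i$, choose $g_i$ with $g_i^h(x_i)\geq t_i+\epsilon$ and $g_i^h(x_j)\leq t_j$ for $j\neq i$. There is $\tilde x_i\in\X$ such that
\[
g_i(\tilde x_i)-h(x_i-\tilde x_i)>t_i+\epsilon/2\,,\qquad g_i(\tilde x_i)-h(x_j-\tilde x_i)\leq t_j\quad(j\neq i)\,.
\]
Put $v_i=x_i-\tilde x_i$. Subtracting gives $h(x_j-\tilde x_i)-h(v_i)>t_i-t_j+\epsilon/2$. Adding the same inequality with $i$ and $j$ exchanged, we get
\begin{align}\label{eq:cross}
h(x_j-\tilde x_i)+h(x_i-\tilde x_j)>h(v_i)+h(v_j)+\epsilon\qquad(i\neq j)\,.
\end{align}
We claim that the sets $x_i+\tilde x_i+S(v_i,\epsilon)$ are pairwise disjoint. Suppose that $x_i+\tilde x_i+w_i=x_j+\tilde x_j+w_j$, with $i\neq j$, $w_i\in S(v_i,\epsilon)$ and $w_j\in S(v_j,\epsilon)$. Then
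\[
x_j-\tilde x_i=\tfrac12(v_i+w_i)+\tfrac12(v_j-w_j)\,,\qquad x_i-\tilde x_j=\tfrac12(v_i-w_i)+\tfrac12(v_j+w_j)\,.
\]
By convexity, the left side of \eqref{eq:cross} is at most
\[
h(v_i)+h(v_j)+\tfrac12\Delta_{w_i}h(v_i)+\tfrac12\Delta_{w_j}h(v_j)\leq h(v_i)+h(v_j)+\epsilon\,,
\]
which is a contradiction. The $N$ disjoint sets lie in $2\X+B$, and each has volume at least $m_{\X-\X}(\epsilon)$.
\end{proof}

For the converse, we turn the symmetric condition in \eqref{eq:S} into a one-sided bound.

\begin{lemma}\label{lem:tilt}
For every $v\in\R^d$ and $\epsilon>0$ there is $\xi\in\R^d$ such that
\[
h(v+w)-h(v)-\xi\cdot w\geq\epsilon\qquad\text{for all }w\notin(d+1)S(v,\epsilon)\,.
\]
\end{lemma}
\begin{proof}
Let $G(w)=h(v+w)-h(v)$. We must show that the half-spaces $\{\xi:\xi\cdot w\leq G(w)-\epsilon\}$, for $w\notin(d+1)S(v,\epsilon)$, have a common point. Finitely many of them already have a bounded intersection. By Helly's theorem it is therefore enough to consider $d+1$ of them, indexed by $w_1,\dots,w_{d+1}$.

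If these have no common point, Farkas' lemma gives weights $a_l\geq0$ with $\sum a_l=1$, $\sum a_lw_l=0$ and $\sum a_lG(w_l)<\epsilon$. We may assume $a_1\geq1/(d+1)$. Since $G$ is convex and $G(0)=0$,
\[
a_1G(w_1)\geq G(a_1w_1)\,,\qquad\sum_{l>1}a_lG(w_l)\geq G(-a_1w_1)\,.
\]
Thus $\Delta_{a_1w_1}h(v)<\epsilon$. This gives $w_1\in(d+1)S(v,\epsilon)$, a contradiction.
\end{proof}

Call $x_1,\dots,x_N$ \emph{$(v,\epsilon)$-separated} if $x_j-x_i\notin(d+1)S(v,\epsilon)$ for $i\neq j$. Such points satisfy
\begin{align}\label{eq:sep}
h(v+x_j-x_i)\geq h(v)+\xi\cdot(x_j-x_i)+\epsilon1_{i\neq j}\qquad\text{for all }i,j\,.
\end{align}
If the family is maximal among those contained in a ball $U$, then the sets $x_i+(d+1)S(v,\epsilon)$ cover $U$, and so
\begin{align}\label{eq:count}
N\geq\frac{|U|}{(d+1)^d|S(v,\epsilon)|}\,.
\end{align}

\begin{theorem}\label{thm:fat}
For $0<\epsilon\leq M$,
\[
\frac1{m_{V_0}(\epsilon)}\lesssim\fat(\HH,\epsilon)\lesssim\frac1{m_{\X-\X}(\epsilon)}\,.
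\]
\end{theorem}
\begin{remark}
This theorem and the lemmas of this section hold in every dimension.
\end{remark}
\begin{proof}
The upper bound is Lemma \ref{lem:upper}. For the lower bound, choose $b\in(0,1)$ with $V_0\subset(1-b)(\X-\X)$. If $v=(1-b)(x-x')$ with $x,x'\in\X$, then $(1-b)x+b\X\subset\X\cap(\X+v)$. So for $v\in V_0$, the set $\X\cap(\X+v)$ contains a ball $U$ whose radius does not depend on $v$.

Take $(v,\epsilon)$-separated points $x_1,\dots,x_N\in U$ and put $t_i=-\xi\cdot(x_i-x_1)$. For $\sigma\in\{0,1\}^N$ define
\begin{align}\label{eq:gsigma}
g_\sigma(\tilde x)\coloneqq\min_j\{t_j+\epsilon\sigma_j+h(x_j-\tilde x)\}\,.
\end{align}
By \eqref{eq:sep}, the minimum at $\tilde x=x_i-v\in\X$ is attained by $j=i$. The definition also gives $g_\sigma^h(x_i)\leq t_i+\epsilon\sigma_i$. Therefore
\begin{align}\label{eq:values}
g_\sigma^h(x_i)=g_\sigma(x_i-v)-h(v)=t_i+\epsilon\sigma_i\,.
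\end{align}
Thus the points are $\epsilon$-shattered. Now use \eqref{eq:count} and optimize over $v\in V_0$.
\end{proof}

To avoid logarithms in the entropy integral, we need $m_V$ to decay at a definite speed. Convexity guarantees this.

\begin{lemma}\label{lem:scale}
For $0<\epsilon\leq t\leq M$ we have $m_{V_1}(\epsilon)\lesssim(\epsilon/t)^{d/2}m_{\X-\X}(t)$, with a constant depending only on $d$.
\end{lemma}
\begin{proof}
If $\epsilon\geq t/4$, this follows from monotonicity and $\X-\X\subset V_1$. So let $\epsilon<t/4$ and fix $v\in\X-\X$. By John's theorem there is a centered ellipsoid $\mathcal E$, with associated Euclidean norm $\|\cdot\|_{\mathcal E}$, such that
\[
(d+2)S(v,t)\subset\mathcal E\subset(d+2)\sqrt d\,S(v,t)\,.
\]
Take $\xi$ from Lemma \ref{lem:tilt} at scale $t$, and let $w_0$ minimize
\[
w\mapsto h(v+w)-h(v)-\xi\cdot w-\tfrac t8\|w\|_{\mathcal E}^2
\]
over $2\mathcal E$. This function vanishes at $0$ and is at least $t/2$ when $1\leq\|w\|_{\mathcal E}\leq2$. Hence $w_0\in\mathcal E$ and $v+w_0\in V_1$.

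Comparing the values at $w_0\pm w$ with the value at $w_0$ gives $\Delta_wh(v+w_0)\geq\frac t4\|w\|_{\mathcal E}^2$ for $w\in\mathcal E$. Since $S(v+w_0,\epsilon)$ is convex and $2\sqrt{\epsilon/t}<1$, we conclude that $S(v+w_0,\epsilon)\subset2\sqrt{\epsilon/t}\,\mathcal E$. Take volumes, and then the infimum over $v$.
\end{proof}

\begin{corollary}\label{cor:rad}
We have $\epsilon_n(V_1)\gtrsim n^{-2/d}$ and $\mathfrak R_n(\HH_0)\lesssim\epsilon_n(V_1)$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:scale} with $t=M$ gives $m_{V_1}(\epsilon)\lesssim\epsilon^{d/2}$ for $\epsilon\leq M$, which proves the first claim. Let $a=\epsilon_n(V_1)$, so that $m_{V_1}(a)=1/n$. Theorem \ref{thm:fat} and Lemma \ref{lem:scale} give $\fat(\HH_0,t)\lesssim n(a/t)^{d/2}$ for $a\leq t\leq M$, and the left side vanishes for $t>M$. Since $d/2>2$, Proposition \ref{prop:RV} applies.
\end{proof}

\section{Concentration Inequalities for DRO over All Bounded Losses}

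Write $p_y$ for the probability of the label $y$ under $P$. Probabilities of non-measurable events are understood as outer probabilities.

\begin{theorem}\label{thm:conc}
In case (a), put $W=1$ and $\Gamma_n=0$. In case (b), let $0<p_0<\min_yp_y$ and put
\[
W=(f^*)'_+\big(M+f'_+(1/p_0)\big)\,,\qquad\Gamma_n=\sum_{y\in\Y}e^{-2n(p_y-p_0)^2}\,.
\]
There is a constant $A$, depending only on $h$ and $\X$, such that with $D_n\coloneqq AK\beta\,\epsilon_n(V_1)/r$ we have, for all $n\geq1$ and $t>0$,
\begin{align}
P^n\Big(\sup_{0\leq\LL\leq\beta}|R_P(\LL)-R_{P_n}(\LL)|\geq W(D_n+t)\Big)\leq\exp\Big(-\frac{2nt^2}{\beta^2}\Big)+\Gamma_n\,.
\end{align}
\end{theorem}
\begin{remark}
The losses need not be continuous. Reweighting changes the error only by the factor $W$, which is $e^M/p_0$ for the KL divergence.
\end{remark}
\begin{proof}
By Hoeffding's inequality, we may assume in case (b) that $P_n$ gives each label mass at least $p_0$; this accounts for $\Gamma_n$. Fix $\LL$. We first restrict the dual variables in \eqref{eq:dual} to a set that is the same for $P$ and $P_n$.

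For fixed $\lambda$, the infimum over $\rho$ lies in $[\lambda r,\lambda r+\beta]$. So we may impose $\lambda\leq\beta/r$.

In case (b), let $u_1=f'_+(1/p_0)$, so that $(f^*)'_+\geq1/p_0$ on $[u_1,\infty)$. If $y$ maximizes $\sup_x\LL(x,y)$, then $\LL^c_\lambda(\cdot,y)\geq\sup\LL-\lambda M$. Thus, when $\rho\leq\sup\LL-\lambda(M+u_1)$, the argument of $f^*$ is at least $u_1$ with probability at least $p_0$, and the objective is non-increasing in $\rho$. So we may impose $\rho\geq\sup\LL-\lambda(M+u_1)$. The argument of $f^*$ is then at most $M+u_1$.

In both cases, for each remaining pair $(\lambda,\rho)$, the argument of $f^*$ lies in a compact interval on which $0\leq(f^*)'_+\leq W$. On that interval, $f^*(u)$ equals a constant plus $\int(u-u')_+\,\mu(du')$, where $\mu$ is a positive measure of mass at most $W$. The objective is therefore a constant plus $\int E_P[(\LL^c_\lambda-\rho-\lambda u')_+]\,\mu(du')$, and likewise for $P_n$ with the same constant. Since $0\leq\LL^c_\lambda\leq\beta$, we obtain
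\[
|R_P(\LL)-R_{P_n}(\LL)|\leq W\Xi\,,\qquad\Xi\coloneqq\sup_{\phi\in\mathcal K}|E_P[\phi]-E_{P_n}[\phi]|\,,
\]
where
\[
\mathcal K\coloneqq\{(\LL^c_\lambda-\tau)_+:0\leq\LL\leq\beta,\ 0<\lambda\leq\beta/r,\ 0\leq\tau\leq\beta\}\,.
\]
This class contains $0$, takes values in $[0,\beta]$, and is uniformly Lipschitz in $x$. In particular, $\Xi$ is measurable.

On each label, $\LL^c_\lambda-\tau$ has the form $\lambda\phi+b$ with $\phi\in\HH_0$ and $|b|\leq\beta$. We apply symmetrization, use the contraction inequality to remove $(\cdot)_+$, and split the sample by label. Since $0\in\HH_0$, this gives
\begin{align}\label{eq:sym}
E[\Xi]\leq4K\Big(\frac\beta r\mathfrak R_n(\HH_0)+\beta n^{-1/2}\Big)\,.
\end{align}
By Corollary \ref{cor:rad} and $r<M$, the right side is at most $D_n$ for a suitable $A$. Changing one sample changes $\Xi$ by at most $\beta/n$, so McDiarmid's inequality completes the proof.
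\end{proof}

\subsection{ERM Bound and Minimax Lower Bound}

Let $\{\LL_\theta\}$ be any family of measurable losses with values in $[0,\beta]$. Suppose that $\theta_{*,n}$ solves the empirical risk minimization (ERM) problem $\inf_\theta R_{P_n}(\LL_\theta)$ up to an error $\epsilon_n^{\mathrm{opt}}$. Its excess risk is at most $\epsilon_n^{\mathrm{opt}}$ plus twice \eqref{eq:question}. Hence, with probability at least $1-e^{-2nt^2/\beta^2}-\Gamma_n$,
\begin{align}\label{eq:ERM}
R_P(\LL_{\theta_{*,n}})\leq\inf_\theta R_P(\LL_\theta)+2W(D_n+t)+\epsilon_n^{\mathrm{opt}}\,.
\end{align}
The next theorem gives a lower bound for every algorithm. Applied to ERM, it proves the left inequality in \eqref{eq:summary}.

\begin{theorem}\label{thm:lower}
Let $K\geq2$. For every sufficiently large $n$ there are finitely many losses $\LL_\theta:\Z\to[0,\beta]$ and distributions $P_\tau$ such that every estimator $\hat\theta$ based on $n$ samples satisfies
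\[
\max_\tau E_{P_\tau^n}\Big[R_{P_\tau}(\LL_{\hat\theta})-\min_\theta R_{P_\tau}(\LL_\theta)\Big]\gtrsim\epsilon_n(V_0)\,.
\]
The losses are Lipschitz in $x$, uniformly in $n$. The label probabilities are positive and do not depend on $n$ or $\tau$.
\end{theorem}
\begin{proof}
We put a shattered set on one label and use the other labels to absorb the rest of the attacker's budget. Write $\Y=\{1,\dots,K\}$.

\emph{Construction.} We may assume $\epsilon\coloneqq\epsilon_n(V_0)>0$. Choose $v\in V_0$ with $|S(v,\epsilon)|\leq2/n$, and fix $0<\zeta<\min\{r/4,f(1/2),f(3/2)\}$. Let $L_h$ be the Lipschitz constant of $h$ on $\X-\X$. Take a ball $U\subset\X\cap(\X+v)$ of fixed radius, small enough that $L_h\operatorname{diam}U\leq\zeta/2$. For large $n$ we have $\epsilon\leq\zeta/2$. By \eqref{eq:count}, $U$ then contains $(v,\epsilon)$-separated points $x_{k,b}$, indexed by $k\leq N$ and $b\in\{0,1\}$, with $N\gtrsim n$. Fix $\pi\in(0,1)$, independent of $n$, such that
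\[
2\pi n\leq N\,,\qquad\tfrac32\pi M\leq\min\{r/2,\,M-r\}\,.
\]
Choose $a,\tilde a\in\X$ with $h(a-\tilde a)=M$. For $\tau\in\{0,1\}^N$, let $P_\tau$ put mass $\pi/N$ on each point $(x_{k,\tau_k},1)$ and spread the remaining mass equally over $(a,2),\dots,(a,K)$. For $\theta\in\{0,1\}^N$, let $\LL_\theta(\cdot,1)$ be the function \eqref{eq:gsigma} with $\sigma_{k,b}=1_{b\neq\theta_k}$, and let $\LL_\theta(\tilde x,y)=h(a-\tilde x)$ for $y\geq2$.

Let $\phi_\theta$ be the $c$-transform of $\LL_\theta$ with $\lambda=1$. It vanishes at $(a,y)$ for $y\geq2$, and it is given by \eqref{eq:values} at the points $(x_{k,b},1)$. By \eqref{eq:sep}, the levels in \eqref{eq:values} are at most $L_h\operatorname{diam}U$ in absolute value. So $|\phi_\theta|\leq\zeta$ on the support of $P_\tau$.

\emph{The adversarial weights.} Fix $\tau$. Let $\eta$ maximize $E_\eta[\phi_\tau]-D_f(\eta\|P_\tau)$, and put $D=D_f(\eta\|P_\tau)$. Comparison with $P_\tau$ gives $D\leq2\zeta\leq r/2$. We claim that
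\begin{align}\label{eq:weights}
1/2\leq d\eta/dP_\tau\leq3/2\,.
\end{align}
In case (a) this is clear, since $\eta=P_\tau$. In case (b), suppose that the density exceeds $3/2$ at some atom. Move a small mass $u$ from that atom to one where the density is below $1$. This lowers $D$ by at least $2f(3/2)u$ and lowers $E_\eta[\phi_\tau]$ by at most $2\zeta u$, which contradicts optimality. The lower bound follows in the same way from $\zeta<f(1/2)$.

\emph{The excess risk.} For all $Q$ and $\eta'$ we have $E_Q[\LL_\tau]\leq E_{\eta'}[\phi_\tau]+C(\eta',Q)$. By the choice of $\eta$, this implies
\[
R_{P_\tau}(\LL_\tau)\leq E_\eta[\phi_\tau]-D+r\,.
\]
Now consider the following attack on $\LL_\theta$. Reweight $P_\tau$ to $\eta$, and move each point $x$ with label $1$ to $x-v$. By \eqref{eq:weights}, the total cost so far is at most $r/2+\frac32\pi M\leq r$. Then, on the other labels, move mass from $a$ to $\tilde a$ until the total cost is exactly $r$. This is possible because $(1-\frac32\pi)M\geq r$.

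Every pair $(z,\tilde z)$ in this coupling satisfies $\LL_\theta(\tilde z)=\phi_\theta(z)+c(z,\tilde z)$. Hence $R_{P_\tau}(\LL_\theta)\geq E_\eta[\phi_\theta]+r-D$. Subtracting the two bounds and using \eqref{eq:values} and \eqref{eq:weights}, we find
\[
R_{P_\tau}(\LL_\theta)-R_{P_\tau}(\LL_\tau)\geq E_\eta[\phi_\theta-\phi_\tau]\geq\frac{\pi\epsilon}{2N}\,\#\{k:\theta_k\neq\tau_k\}\,.
\]

\emph{Averaging.} Draw $\tau$ uniformly. The $k$th pair is absent from the sample with probability at least $1-\pi n/N\geq1/2$. On that event, $\hat\theta_k\neq\tau_k$ with conditional probability $1/2$. The expected excess risk is therefore at least $\pi\epsilon/8$.

Finally, the losses are $L_h$-Lipschitz with values in $[-\zeta,M+\zeta]$. An affine rescaling onto $[0,\beta]$ multiplies all excess risks by $\beta/(M+2\zeta)$.
\end{proof}

\subsection{Empirical OT Costs}

Let $C_h$ be the OT cost between distributions on $\X$ with cost function $h(x-\tilde x)$. Let $\mu_n,\nu_n$ be the empirical measures of independent samples of size $n$ from $\mu,\nu$.

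\begin{corollary}\label{cor:OT}
For all sufficiently large $n$,
\[
\epsilon_n(V_0)\lesssim\sup_{\mu,\nu}E|C_h(\mu_n,\nu_n)-C_h(\mu,\nu)|\lesssim\epsilon_n(V_1)\,.
\]
\end{corollary}
\begin{proof}
Kantorovich duality \cite[Theorem 5.10]{villani} states that $C_h(\mu,\nu)=\sup_g\{E_\nu[g]-E_\mu[g^h]\}$, over continuous $g$. So replacing $\mu$ by $\mu_n$ changes the cost by at most $\sup_{\phi\in\HH_0}|E_\mu[\phi]-E_{\mu_n}[\phi]|$, whatever the second marginal is. The mean of this supremum is at most $4\mathfrak R_n(\HH_0)\lesssim\epsilon_n(V_1)$. The second marginal is handled with the cost $v\mapsto h(-v)$, which has the same value of $\epsilon_n(V_1)$.

For the lower bound, assume $\epsilon=\epsilon_n(V_0)>0$. As above, there are $v\in V_0$ and $N\gtrsim n$ points $x_i\in\X\cap(\X+v)$ that are $(v,\epsilon)$-separated. Let $\mu$ be uniform on the $x_i$ and $\nu$ uniform on the $x_i-v$, so that $C_h(\mu,\nu)\leq h(v)$. Integrate \eqref{eq:sep} against an optimal coupling of $\mu_n$ and $\nu_n$. The linear term depends only on the marginals and has mean zero. The mass on $\{i\neq j\}$ is at least the $\nu_n$-mass of the indices missed by $\mu_n$, which has mean $(1-1/N)^n\gtrsim1$. Thus $E[C_h(\mu_n,\nu_n)]-h(v)\gtrsim\epsilon$.
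\end{proof}

\subsection{Examples}

By Corollary \ref{cor:rad}, no cost gives a rate faster than $n^{-2/d}$ on all domains. We first identify the costs that attain this rate. Recall that the Monge--Amp\`ere measure of $h$ assigns to a Borel set $B$ the volume $|\partial h(B)|$ of its image under the subdifferential. For smooth $h$, this is $\int_B\det\nabla^2h$.

\begin{theorem}\label{thm:MA}
The following are equivalent.
\begin{enumerate}
\item $\epsilon_n(V)=O(n^{-2/d})$ for every bounded $V$.
\item For every bounded $V$ there is $\Lambda<\infty$ such that $|\partial h(B)|\leq\Lambda|B|$ for all Borel sets $B\subset V$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:MA}. Thus the Hessian of the cost may be unbounded without affecting the rate, provided that its determinant stays bounded.

Next we treat the costs \eqref{eq:soft} with the norm $\|\cdot\|_p$, $1\leq p\leq\infty$. Put
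\begin{align}\label{eq:kappa}
s\coloneqq\begin{cases}\min\{p,2\},&p<\infty\\1,&p=\infty\end{cases}\,,\qquad\kappa\coloneqq1+\frac{d-1}s\,.
\end{align}
Thus $\kappa=(d+1)/2$ for $2\leq p<\infty$, and $\kappa=d$ for $p\in\{1,\infty\}$.

\begin{theorem}\label{thm:exp}
Let $h(v)=\psi((\|v\|_p-\delta)_+)$, and let $V$ be a bounded set containing $\{v:\|v\|_p\leq\delta'\}$ for some $\delta'>\delta$. Then $m_V(\epsilon)\asymp\epsilon^\gamma$ as $\epsilon\to0$, and so $\epsilon_n(V)\asymp n^{-1/\gamma}$, where $\gamma$ is as follows.
\begin{enumerate}
\item If $\delta>0$ and $\psi(t)=\alpha t^q$ with $\alpha>0$, $q\geq1$, then $\gamma=\max\{\kappa/q,\ \kappa-1/2\}$.
\item If $\delta>0$ and $\psi:[0,\infty)\to[0,\infty)$ is convex with $\psi(0)=0$ and $\psi'_+(0)>0$, then $\gamma=\kappa$.
\item If $\delta=0$ and $\psi(t)=\alpha t^q$ with $\alpha>0$, $q\geq1$, then $\gamma=\max\{d/q,\ \kappa-1/2\}$.
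\end{enumerate}
\end{theorem}
\begin{remark}
If the closed $\delta$-ball lies in the interior of $\X-\X$, the theorem applies to $V_1$ and to a suitable $V_0$, so our upper and lower bounds match. Parts 1 and 2 cover the three soft penalties of \cite[Section 3.2]{BS}: a power, a power plus a linear term, and $\alpha(e^{qt}-1)$. For $p=2$, the exponent in part 1 changes form at $q=1+1/d$. This agrees with Theorem \ref{thm:MA}, because for $q>1$ we have $\det\nabla^2h\asymp t^{(q-1)d-1}$ at a small distance $t$ outside the ball. Part 3 and Corollary \ref{cor:OT} improve the bound $n^{-\min\{2,p,q\}/d}$ of \cite[Corollary 3]{MNW} by a power of $n$ whenever $p<\min\{q,2\}$.
\end{remark}

The proof is in Appendix \ref{app:examples}.

\section{Minimax Rates for Hard-Constraint Adversarial Training}

With a hard constraint, some restriction on the losses is needed; this is already clear when $\delta=0$. For Lipschitz losses, however, the hard constraint can be replaced exactly by a soft one, and our method applies.

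Let $\X=[-1,1]^d$, $\Y=\{0,1\}$ and $\|\cdot\|=\|\cdot\|_p$. Let $\Theta$ be the set of all $1$-Lipschitz functions $\theta:\X\to[0,1]$, and define the adversarial risk
\[
\mathcal A_P(\theta)\coloneqq E_P\Big[\sup_{\tilde x\in\X:\,\|\tilde x-x\|\leq\delta}|y-\theta(\tilde x)|\Big]\,.
\]

\begin{theorem}\label{thm:PGD}
Let $0\leq\delta\leq1/2$ and $a_n\coloneqq n^{-1/\kappa}\max\{\delta,n^{-1/d}\}^{1-d/\kappa}$. Then
\[
\inf_{\hat\theta}\sup_PE\Big[\mathcal A_P(\hat\theta)-\inf_{\theta\in\Theta}\mathcal A_P(\theta)\Big]\asymp\sup_PE\sup_{\theta\in\Theta}|\mathcal A_P(\theta)-\mathcal A_{P_n}(\theta)|\asymp a_n\,,
\]
where $\hat\theta$ ranges over estimators with values in $\Theta$. The constants depend only on $d$ and $p$.
\end{theorem}
\begin{remark}
For $\ell_\infty$ attacks, $a_n=n^{-1/d}$ at every radius. For $\ell_2$ attacks, $a_n=n^{-1/d}$ until $\delta$ reaches $n^{-1/d}$, and $a_n=\delta^{-(d-1)/(d+1)}n^{-2/(d+1)}$ afterwards. The upper bound holds uniformly over all $[0,1]$-valued losses that are $1$-Lipschitz in $x$.
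\end{remark}
\begin{proof}
By the ERM argument, the first quantity is at most twice the second. So we bound the second from above and the first from below. Let
\[
h(v)=(\|v\|-\delta)_+\,,\qquad m(\epsilon)=\epsilon^\kappa\max\{\delta,\epsilon\}^{d-\kappa}\,,
\]
and note that $m(a_n)=1/n$. In Appendix \ref{app:examples} we find a unit vector $e_0$ such that
\begin{align}\label{eq:unif}
|S(v,\epsilon)|\gtrsim m(\epsilon)\,,\qquad|S(\delta e_0,\epsilon)|\lesssim m(\epsilon)\,,\qquad S(v,\epsilon)\subset\{w:\|w\|\leq\delta+h(v)+\epsilon/2\}
\end{align}
for all $v$ and $\epsilon$, with constants depending only on $d$ and $p$.

\emph{Upper bound.} Let $g$ be $1$-Lipschitz. If $\|\tilde x-x\|>\delta$, then moving $\tilde x$ toward $x$ until it reaches the $\delta$-ball lowers $g$ by at most $h(x-\tilde x)$. Hence $\sup_{\|\tilde x-x\|\leq\delta}g(\tilde x)=g^h(x)$; this is a special case of \cite[Lemma 3.3]{BS}. On each label, the adversarial loss is therefore an element of $\HH_0$ plus a constant in $[0,1]$.

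Since $M\leq2d$, Lemma \ref{lem:upper} and \eqref{eq:unif} give $\fat(\HH_0,t)\lesssim1/m(t)\leq n(a_n/t)^\kappa$ for $t\geq a_n$. As $\kappa\geq3$, Proposition \ref{prop:RV} gives $\mathfrak R_n(\HH_0)\lesssim a_n$. We conclude by symmetrization, as in \eqref{eq:sym}, using $a_n\geq n^{-1/2}$.

\emph{Lower bound.} Let $v=\delta e_0$, $\epsilon=\omega a_n$ and $S=S(v,\epsilon)$, where $\omega\in(0,1)$ is a small constant. Take a maximal family $w_1,\dots,w_N$ with $\|w_k\|\leq1/32$ and pairwise differences outside $3(d+2)S$. By \eqref{eq:unif}, $N\gtrsim1/m(\epsilon)\geq n\omega^{-\kappa}$. Choose $\omega$ so that
\[
N\geq2(d+2)n\,,\qquad(d+2)\epsilon\leq1/32\,.
\]
For $b\in\{0,1\}$, put $w_{k,b}=w_k+b(d+2)\epsilon e_0$ and $x_{k,b}=2w_{k,b}$. We have $|t|\leq\Delta_{te_0}h(v)\leq2|t|$, so in the norm with unit ball $S$ the vector $\epsilon e_0$ has length between $1$ and $2$. Hence the $2N$ points $w_{k,b}$ are $(v,\epsilon)$-separated.

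For $\tau\in\{0,1\}^N$, let $P_\tau$ put mass $1/(2N)$ on each of the points
\[
(x_{k,\tau_k}+v,\,0)\,,\qquad(x_{k,1-\tau_k}-v,\,1)\,,\qquad k\leq N\,,
\]
all of which lie in $\Z$. Draw $\tau$ uniformly. The attacker can undo the shifts $\pm v$, so
\[
\mathcal A_{P_\tau}(\hat\theta)\geq\frac12+\frac1{2N}\sum_k\big(\hat\theta(x_{k,\tau_k})-\hat\theta(x_{k,1-\tau_k})\big)\,.
\]
Given that no sample comes from the $k$th pair, the $k$th summand has mean zero. The complementary event has probability at most $n/N$, and the summand is always at least $-2(d+2)\epsilon$ because $\hat\theta$ is $1$-Lipschitz. Thus
\begin{align}\label{eq:learner}
E[\mathcal A_{P_\tau}(\hat\theta)]\geq\frac12-\frac{(d+2)\epsilon n}N\geq\frac12-\frac\epsilon2\,.
\end{align}

It remains to exhibit a better classifier. Write $i=(k,b)$, and let $\sigma_i=-1$ if $b=\tau_k$ and $\sigma_i=1$ otherwise. With $\xi$ from Lemma \ref{lem:tilt}, define
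\[
t_i=\tfrac12-2\xi\cdot(w_i-w_{1,0})+\epsilon\sigma_i\,,\qquad\theta_\tau(x)=\min\Big\{1,\ \min_i\{t_i+h(x_i+v-x)\}\Big\}\,.
\]
By \eqref{eq:sep}, $|\xi\cdot(w_i-w_{1,0})|\leq\|w_i-w_{1,0}\|\leq1/8$. So $t_i\in[0,1]$ and $\theta_\tau\in\Theta$. Clearly $\theta_\tau\leq t_i$ within distance $\delta$ of $x_i+v$. If instead $x$ is within distance $\delta$ of $x_j-v$, then \eqref{eq:sep} gives, for every $i$,
\[
h(x_i+v-x)\geq(\|2v+x_i-x_j\|-2\delta)_+=2h(v+w_i-w_j)\geq t_j-t_i\,,
\]
and so $\theta_\tau(x)\geq t_j$. It follows that
\[
\mathcal A_{P_\tau}(\theta_\tau)\leq\frac12+\frac1{2N}\sum_k(t_{k,\tau_k}-t_{k,1-\tau_k})\,.
\]
The terms containing $\xi$ have mean zero, so the right side has mean $1/2-\epsilon$. Together with \eqref{eq:learner}, this shows that the expected excess risk is at least $\epsilon/2$.
\end{proof}

\section{Conclusions}

A convex transport cost is enough to make the empirical robust risk converge uniformly over all bounded losses. The rate is governed by the volume of the regions on which the cost is nearly affine, and adversarial reweighting does not change it. A free ball of perturbations improves the exponent when the ball is smooth and the penalty is close to linear. It brings no improvement for the $\ell_1$ and $\ell_\infty$ norms.

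These rates still deteriorate with the dimension, and we have not tracked how the constants depend on $d$. By Theorem \ref{thm:PGD}, the gain from a Euclidean ball appears only once $n$ exceeds $\delta^{-d}$. We leave open the sharp rates in dimension $d\leq4$, and the sharp dependence on $r$.

\appendix

\section{Example Details}\label{app:examples}

We prove Theorem \ref{thm:exp} and \eqref{eq:unif}. Write $\|\cdot\|=\|\cdot\|_p$. The symbol $\omega$ denotes a sufficiently small positive constant.

\paragraph{Geometry of the norm.} For a unit vector $e$, let $e^\perp$ be the kernel of a linear functional of norm one that equals $1$ at $e$. Define the cylinder
\[
Z_e(A,B)=\{ae+u:\ |a|\leq A,\ u\in e^\perp,\ \|u\|\leq B\}\,.
\]
The set $Z_e(1,1)$ lies between the balls of radii $1/2$ and $2$. Hence $|Z_e(A,B)|\asymp AB^{d-1}$, uniformly in $e$.

The modulus of smoothness of $\ell_p$ has power type $s$, that is, $\|e+u\|+\|e-u\|-2\lesssim\|u\|^s$; see \cite[Section 1.e]{LT}. For $s=1$ this is the triangle inequality. Since $\|e-u\|\geq1$ for $u\in e^\perp$, we have
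\begin{align}\label{eq:smooth}
\|e+u\|-1\lesssim\|u\|^s\qquad(u\in e^\perp)\,.
\end{align}
For $\|u\|\leq1$, the reverse inequality holds at the following unit vector $e_0$.
\begin{itemize}
\item If $p\leq2$, take the first basis vector and $e_0^\perp=\{u_1=0\}$. Then $\|e_0+u\|^p=1+\|u\|^p$.
\item If $2<p<\infty$, take $e_0=d^{-1/p}(1,\dots,1)$ and $e_0^\perp=\{\sum u_i=0\}$. Sum Bernoulli's inequality $|1+t|^p\geq1+pt+pt^2/2$ over the coordinates.
\item If $p=\infty$, take $e_0=(1,\dots,1)$ and $e_0^\perp=\{\sum u_i=0\}$. Then $\max_iu_i\geq\|u\|/(d-1)$.
\end{itemize}

Let $v=\ell e$ with $\ell>0$, and let $w=ae+u\in Z_e(\ell/2,\ell/2)$. Put $t=\ell-\delta$, $b=\ell^{1-s}\|u\|^s$, $\chi(t)=\psi(t_+)$, and
\[
\Phi(a,b)=\chi(t+a+b)+\chi(t-a+b)-2\chi(t)\,.
\]
By homogeneity, \eqref{eq:smooth} and its reverse give constants $k_1,k_2>0$, depending only on $d$ and $p$, such that
\begin{align}\label{eq:Phi}
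\Delta_wh(v)\leq\Phi(a,k_1b)\ \text{ for every }e\,,\qquad\Delta_wh(v)\geq\Phi(a,k_2b)\ \text{ for }e=e_0\,.
\end{align}

\paragraph{Lower bounds on the volume.} Let $\psi(t)=\alpha t^q$ and $T=\max\{t,\epsilon^{1/q}\}$. We claim that $\Phi(a,k_1b)\leq\epsilon$ whenever
\[
|a|\leq\omega(\epsilon T^{2-q})^{1/2}\,,\qquad b\leq\omega\epsilon T^{1-q}\,.
\]
Both right sides are at most $\omega T$. If $T=t$, Taylor's formula on $[T/2,2T]$ gives $\Phi(a,k_1b)\lesssim T^{q-2}a^2+T^{q-1}b\lesssim\omega\epsilon$. If $T>t$, the Lipschitz bound for $\chi$ on $(-\infty,2T]$ gives $\Phi(a,k_1b)\lesssim T^{q-1}(|a|+b)\lesssim\omega T^q=\omega\epsilon$. This proves the claim. When $T\leq\ell$, the corresponding cylinder lies in $Z_e(\ell/2,\ell/2)$, and \eqref{eq:Phi} yields
\begin{align}\label{eq:vol}
|S(v,\epsilon)|\gtrsim(\epsilon T^{2-q})^{1/2}\,(\epsilon T^{1-q}\ell^{s-1})^{(d-1)/s}\,.
\end{align}

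Consider part 1. If $\ell\leq\delta/2$, then $S(v,\epsilon)$ contains the ball of radius $\delta/2$. Otherwise $\ell\asymp1$ for $v\in V$, and $T\leq\ell$ for small $\epsilon$. Up to constants, the right side of \eqref{eq:vol} is then a power of $\epsilon$ times a power of $T$. It is therefore smallest at $T=\epsilon^{1/q}$ or at $T\asymp1$, where its orders are $\epsilon^{\kappa/q}$ and $\epsilon^{\kappa-1/2}$.

Consider part 3. If $\ell\leq\epsilon^{1/q}$, the local Lipschitz bound for $h$ shows that $S(v,\epsilon)$ contains the ball of radius $\omega\epsilon^{1/q}$. Otherwise $\ell=T$, and the extreme values in \eqref{eq:vol} have orders $\epsilon^{d/q}$ and $\epsilon^{\kappa-1/2}$.

In part 2, the case $\ell\leq\delta/2$ is as in part 1. For the remaining $v\in V$ we have $\Phi(a,k_1b)\lesssim|a|+b$, since $\chi$ is locally Lipschitz. So $S(v,\epsilon)\supset Z_e(\omega\epsilon,\omega\epsilon^{1/s})$, which has volume of order $\epsilon^\kappa$.

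\paragraph{Upper bounds on the volume.} We use the second inequality in \eqref{eq:Phi} on a fixed neighborhood of $w=0$. In each case it confines the part of $S(v,\epsilon)$ in that neighborhood to a cylinder that shrinks to the origin. By convexity, the cylinder contains all of $S(v,\epsilon)$ for small $\epsilon$.

If $\delta>0$, take $v=\delta e_0$. Then $\Phi(a,k_2b)\geq\psi(|a|+k_2b)$. In part 1 this forces $|a|+\|u\|^s\lesssim\epsilon^{1/q}$, and so $|S(v,\epsilon)|\lesssim\epsilon^{\kappa/q}$. In part 2, the bound $\psi(t)\geq\psi'_+(0)t$ gives $|S(v,\epsilon)|\lesssim\epsilon^\kappa$. In part 3, $S(0,\epsilon)$ is a ball with volume of order $\epsilon^{d/q}$.

The exponent $\kappa-1/2$ matters only when $q>1$. In that case take $v=\delta'e_0$. Both $\chi'$ and $\chi''$ are positive near $t=\delta'-\delta$, so $\Phi(a,k_2b)\gtrsim a^2+b$ near the origin. Hence $|S(v,\epsilon)|\lesssim\epsilon^{1/2+(d-1)/s}=\epsilon^{\kappa-1/2}$. This proves Theorem \ref{thm:exp}.

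\paragraph{Proof of \eqref{eq:unif}.} Now $\psi(t)=t$. The inclusion in \eqref{eq:unif} follows from $2\|w\|-2\delta\leq h(v+w)+h(v-w)$.

The set $S(v,\epsilon)$ always contains the ball of radius $\epsilon/2$, which gives the lower bound when $\epsilon\geq\delta$. Let $\epsilon<\delta$. If $\ell\leq\delta/2$, then $S(v,\epsilon)$ contains the ball of radius $\delta/2$. If $\ell>\delta/2$, then \eqref{eq:Phi} and $\Phi(a,k_1b)\leq2|a|+2k_1b$ show that it contains $Z_e(\omega\epsilon,\omega(\epsilon\delta^{s-1})^{1/s})$. Both sets have volume $\gtrsim\epsilon^\kappa\delta^{d-\kappa}$.

For the upper bound, first let $\epsilon\leq\omega\delta$. The set $S(\delta e_0,\epsilon)$ is $\delta$ times the set $S(e_0,\epsilon/\delta)$ computed for the cost with radius $1$. By the proof of part 2, its volume is $\lesssim\delta^d(\epsilon/\delta)^\kappa=m(\epsilon)$. If $\epsilon>\omega\delta$, the inclusion gives $|S(\delta e_0,\epsilon)|\lesssim\epsilon^d\leq m(\epsilon)$. \qed

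\section{Proof of Theorem \ref{thm:MA}}\label{app:MA}

Statement 1 is equivalent to the following: for every bounded $V$, $m_V(\epsilon)\gtrsim\epsilon^{d/2}$ as $\epsilon\to0$.

\paragraph{Statement 2 implies statement 1.} We use Alexandrov's classical argument. Let $v\in V$, $\epsilon\leq1$ and $\Omega=(d+2)S(v,\epsilon)$, and let $\Omega^\circ$ be the polar body. The sets $v+\Omega$ lie in a fixed bounded set. Take $\xi$ from Lemma \ref{lem:tilt}. For $\zeta\in\frac\epsilon2\Omega^\circ$, the convex function
\[
w\mapsto h(v+w)-h(v)-(\xi+\zeta)\cdot w
\]
vanishes at $0$ and is at least $\epsilon/2$ on the boundary of $\Omega$. It therefore has a minimum inside $\Omega$, which means that $\xi+\zeta\in\partial h(v+\Omega)$. Statement 2 now gives $\epsilon^d|\Omega^\circ|\lesssim|\Omega|$. John's theorem gives $|\Omega||\Omega^\circ|\gtrsim1$, and hence $|\Omega|\gtrsim\epsilon^{d/2}$.

\paragraph{Statement 1 implies statement 2.} Let $h^*$ be the Legendre transform of $h$. We use two facts about a convex function on the interior of its domain. It has a second-order Taylor expansion almost everywhere, by Alexandrov's theorem. The determinant of the resulting Hessian is the density of the absolutely continuous part of its Monge--Amp\`ere measure; see \cite[Section 4]{mccann}.

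Let $B\subset V$ be Borel. Let $G$ be the set of $\xi\in\partial h(B)$ that are interior to the domain of $h^*$ and at which $h^*$ has such an expansion. Then $|G|=|\partial h(B)|$. Fix $\xi\in G$, and note that $v=\nabla h^*(\xi)$ lies in $B$. Put $H=\nabla^2h^*(\xi)+\omega I$ with $\omega>0$. For all sufficiently small $\zeta$ and all $w$, the Fenchel--Young inequality gives
\[
h(v+w)\geq(\xi+\zeta)\cdot(v+w)-h^*(\xi+\zeta)\geq h(v)+\xi\cdot w+\zeta\cdot w-\tfrac12\zeta^TH\zeta\,.
\]
Let $w\in S(v,\epsilon)$. Since $\xi\in\partial h(v)$, we have $h(v+w)-h(v)-\xi\cdot w\leq\Delta_wh(v)\leq\epsilon$. For small $\epsilon$, it follows that $\zeta\cdot w\leq2\epsilon$ whenever $\zeta^TH\zeta=2\epsilon$. Equivalently, $w^TH^{-1}w\leq2\epsilon$. Thus $|S(v,\epsilon)|\lesssim\epsilon^{d/2}\sqrt{\det H}$, with a constant depending only on $d$.

Apply statement 1 and let $\omega\to0$. This gives $\det\nabla^2h^*\geq1/\Lambda$ on $G$, where $\Lambda$ depends only on $h$ and $V$. Since $\partial h^*(G)\subset B$, we conclude that
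\[
|\partial h(B)|=|G|\leq\Lambda\int_G\det\nabla^2h^*\leq\Lambda|\partial h^*(G)|\leq\Lambda|B|\,.
\]
This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AIM} W.~Azizian, F.~Iutzeler and J.~Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. \emph{NeurIPS}, 2023.

\bibitem{BE} J.~Birrell and R.~Ebrahimi. Optimal transport regularized divergences: application to adversarial robustness. arXiv:2309.03791.

\bibitem{BS} J.~Birrell and X.~Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.

\bibitem{BM} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.} 44, 2019.

\bibitem{bronshtein} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 1976.

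\bibitem{bui} T.~A. Bui, T.~Le, Q.~Tran, H.~Zhao and D.~Phung. A unified Wasserstein distributional robustness framework for adversarial training. \emph{ICLR}, 2022.

\bibitem{BGM} L.~Bungert, N.~Garc\'ia Trillos and R.~Murray. The geometry of adversarial training in binary classification. \emph{Inf. Inference} 12, 2023.

\bibitem{chizat} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.

\bibitem{dudley} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40, 1969.

\bibitem{ELR} G.~Ewald, D.~G. Larman and C.~A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika} 17, 1970.

\bibitem{HSM} S.~Hundrieser, T.~Staudt and A.~Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.

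\bibitem{KW} K.~Kato and B.~Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

\bibitem{LM} T.~Le and J.~Malick. Universal generalization guarantees for Wasserstein distributionally robust models. \emph{ICLR}, 2025.

\bibitem{LR} J.~Lee and M.~Raginsky. Minimax statistical learning with Wasserstein distances. \emph{NeurIPS}, 2018.

\bibitem{LT} J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces II}. Springer, 1979.

\bibitem{macbeath} A.~M. Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.} 56, 1952.

\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras and A.~Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.

\bibitem{MNW} T.~Manole and J.~Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181.

\bibitem{mccann} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.

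\bibitem{RV} M.~Rudelson and R.~Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.} 164, 2006.

\bibitem{SH} T.~Staudt and S.~Hundrieser. Convergence of empirical optimal transport in unbounded settings. arXiv:2306.11499.

\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}
\end{document}
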